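\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}

\title{Learning with Shared Attention:\\ Polynomial-Time Algorithms from Two Samples per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for learning a representation shared by many clients are known mainly for linear maps, whereas the representations used in practice are built from attention. We show that a shared multi-head softmax attention layer over a finite vocabulary can be learned in polynomial time from two noisy samples per client. The number of heads and the distribution of the token sequences are arbitrary, the heads may be nearly identical or linearly dependent, and the clients need only satisfy the usual diversity condition. When each client has its own value table, we make no assumption on the attention scores. When the values are shared too, the cost is polynomial in the range of the softmax normalizer.

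Our estimator stacks copies of the two-replica spectral estimator of Niu, Su, Xu and Yang. Each copy does as well as one step of a fixed-point iteration whose coefficients are unknown, so the heads never have to be separated. The resulting rate is optimal, up to logarithmic factors, in the numbers of clients and samples. The method also learns shared gated linear recurrences. For a single task, statistical query algorithms need superpolynomially many queries or superpolynomial precision. Collaboration therefore reduces computation as well as sample size.
\end{abstract}

\section{Introduction}

A pretrained model is usually reused by freezing its features and fitting a small linear head for each new task. Shared representation learning explains why this saves samples. It says much less about how a nonlinear representation can be found efficiently, and this is the question we study.

We consider $M$ clients with $n$ samples each, and write $N=Mn$. The inputs $x_{ij}$ are sequences of at most $L$ tokens from a vocabulary of size $V$, and the responses satisfy
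\begin{equation}\label{eq:model}
\E[y_{ij}\mid x_{ij}]=\alpha_i^\top\phi(x_{ij}).
\end{equation}
The vector $\alpha_i\in\R^k$ is specific to client $i$. The shared map $\phi=(\phi_1,\dots,\phi_k)$ is a layer of softmax attention heads,
\begin{equation}\label{eq:head}
\phi_h(x)=\frac{\sum_t e^{s_h(q,x_t)}\,v_h(x_t)}{\sum_t e^{s_h(q,x_t)}},
\end{equation}
where the query $q$ is the last token of $x$. The scores $s_h$, the values $v_h$ and the vectors $\alpha_i$ are all unknown. As in the linear theory, the coverage of the representation is measured by the smallest eigenvalue of the client diversity matrix
\[
D=\frac1M\sum_{i=1}^M\alpha_i\alpha_i^\top .
\]

When $\phi$ is a linear map on $\R^d$ and $D$ has eigenvalues of order $\lambda$, \citet{niu} show that the optimal subspace error is $\sqrt{d/(N\lambda)}+\sqrt{Md}/(N\lambda)$, up to logarithmic factors. Their spectral estimator needs only two samples per client. They also allow nonlinear links under Gaussian covariates, but the shared map remains linear, and they close by asking for methods that apply to transformers. Table~\ref{tab} summarizes what is known. General guarantees for nonlinear representations assume a global minimizer of a nonconvex risk. The guarantee of \citet{chenli} for learning multi-head softmax attention from random examples is exponential in the number of heads. Can a diverse population of clients learn its shared attention layer in polynomial time?

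\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Representation} & \textbf{Inputs} & \textbf{Time}\\ \hline
\citet{niu} & linear map & sub-gaussian & polynomial\\ \hline
\citet{maurer} & general class & arbitrary & not bounded\\ \hline
\citet{chenli} & $H$ nondegenerate heads & uniform tokens in $\{\pm1\}^d$ & $(dL)^{O(H^3)}$\\ \hline
This work & any number of heads & any law on token sequences & polynomial\\ \hline
\end{tabular}
\caption{\small Guarantees from random examples. The third row concerns a single sequence-to-sequence map with vector tokens. Our bounds are polynomial in the vocabulary size.}
\label{tab}
\end{table}

\subsection{Main Results}

We answer this question affirmatively. Suppose that $D\succeq\lambda I_k$ and that, for each head and query, the normalizer in \eqref{eq:head}, divided by the length, varies by at most a factor $\kappa$. Theorem~\ref{thm:main} gives a polynomial-time estimator of a $k$-dimensional representation whose span approximates every head with mean squared error
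\begin{equation}\label{eq:intro}
\widetilde O\bigg(\frac{\kappa^3d}{N\lambda}+\frac{\kappa^{3/2}\sqrt{Md}}{N\lambda}\bigg),\qquad d=(k+1)V^2 .
\end{equation}
This holds for every $n\ge2$ and every distribution of sequences, however dependent the tokens are. No incoherence, separation or eigengap is required of the heads. The learning is improper: the output is an efficiently computable feature map, which need not be an attention layer.

The factor $\kappa$ is polynomial when the scores are of logarithmic size. Theorem~\ref{thm:any} removes it when the scores are shared and the clients have diverse value tables. The time and the number of clients are then polynomial for \emph{all} scores, including the limit of hard attention.

We complement these results with three lower bounds. First, no estimator improves on \eqref{eq:intro} by more than a factor $k\kappa^3$ and logarithms. Second, diversity is needed for efficient learning: a single task built on $k$ heads has statistical query complexity $(V/k)^{\Omega(k)}$ for large $V$. Third, with shared values, the vocabulary size cannot be replaced by an embedding dimension.

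Our results also apply outside federated learning. The output coordinates of one attention layer can be treated as clients. A layer with polynomial $\kappa$ and a well-conditioned output projection is therefore learnable in polynomial time under every input distribution (Corollary~\ref{cor:vector}).

\subsection{Algorithmic and Analytical Innovations}

The main obstacle is that each response mixes all heads with unknown weights. We avoid unmixing them by combining two observations.

The first is that a head solves a linear equation whose coefficients are linear in the token counts. From any approximation to a head, one Richardson step for this equation gives a better one. We cannot take the step, since the coefficients are unknown. However, its result lies in a known space, spanned by products of token counts with the current features, and this space is the same for all heads.

The second concerns the structural assumption of \citet{niu}. They require the cross-correlations $\E[y_{ij}x_{ij}]$ to share a subspace, where earlier work required this of the regression vectors. Under \eqref{eq:model}, their condition holds after replacing $x$ by \emph{any} feature map $g(x)$, even one for which the regression is misspecified. Their estimator can thus compress the product space back to $k$ dimensions and keep the progress of every head. Alternating products and compression builds approximations of high degree while the dimension stays fixed.

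Two further ingredients are needed. Down-weighting inputs of high leverage, together with a gap-free perturbation bound, makes each compression accurate under an arbitrary input law. For unbounded scores, we replace the equation above by pairwise balance equations, whose condition number is $O(L^2)$ at every temperature.

\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\E_x$ for expectation over a fresh input. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. Running times count real arithmetic operations and symmetric eigendecompositions.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the assumptions. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Applications and extensions follow in Sections~\ref{sec:app} and~\ref{sec:general}, and proofs in Sections~\ref{sec:pfup} and~\ref{sec:pflow}. Section~\ref{sec:concl} lists open problems.

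\section{Related Work}\label{sec:related}

\paragraph{Learning Shared Representations.}
Rates for linear representations were obtained by \citet{trip21}, \citet{du} and \citet{niu}. \citet{cai} removed the remaining condition-number gap in several regimes and treated single-index models with Gaussian designs. For general function classes, \citet{maurer} and \citet{trip20} analyze empirical risk minimizers without bounding the computation. \citet{collins} show that multi-task training of a ReLU network recovers a hidden linear projection. Our compression step is the estimator of \citet{niu}. Related uses of independent replicas appear in \citet{kong} and \citet{duchi}.

\paragraph{Learning Attention.}
\citet{chenli} give the algorithm in Table~\ref{tab}, along with evidence that exponential dependence on the number of heads is unavoidable in the worst case. Their vocabulary is exponentially large and they do not assume diversity, so neither result contains the other. \citet{yau} learn attention without the softmax in polynomial time. \citet{kim} learn multi-head softmax attention from exact queries at inputs chosen by the learner. We know of no earlier polynomial-time guarantee for an unbounded number of softmax heads from random examples under an arbitrary input law.

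\paragraph{Origins of the Techniques.}
Forming products of features and compressing them layer by layer is the idea behind the polynomial networks of \citet{livni} and the implicit moment method of \citet{liuli}. Arguing that a residual must correlate with a simple function of unknown parameters is familiar from \citet{kalai}. \citet{ge} use multiple outputs to learn two-layer ReLU networks, by isolating individual neurons. Our weights adapt the Lewis-weight iteration of \citet{cohen}. Pairwise balance equations go back to \citet{barker} and underlie the ranking method of \citet{negahban}. Our statistical query bounds use the correlation argument of \citet{blum}; see \citet{feldman} for planted constraint problems.

\section{Model and Assumptions}\label{sec:model}

Let $\cX$ be the set of nonempty sequences over $[V]$ of length $|x|\le L$. Let $\#_b(x)$ be the number of occurrences of token $b$ in $x$. Scores are arbitrary tables $s_h:[V]^2\to\R$, so they include all choices of embeddings and query and key matrices. Positional encodings are covered by treating (token, position) pairs as tokens, which replaces $V$ by $VL$.

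\begin{assumption}[Samples]\label{a:data}
The pairs $(x_{ij},y_{ij})$ are independent and satisfy \eqref{eq:model} and $|y_{ij}|\le1$. All inputs have the same unknown law $P$. The local sample size $n\ge2$ is even.
\end{assumption}

The noise may depend on the client and on the input. If $n$ is odd, one sample per client can be dropped.

\begin{assumption}[Client diversity]\label{a:div}
We have $\|\alpha_i\|\le1$ for all $i$, and $D\succeq\lambda I_k$ for some $\lambda>0$.
\end{assumption}

We study two ways of sharing a layer. In the first, the whole layer is shared. A head with vector values counts as several scalar heads with equal scores. Define
\[
Z_h(x)=\frac1{|x|}\sum_t e^{s_h(q,x_t)} .
\]
Adding a function of $q$ to $s_h$ does not change the head, and we use this freedom to normalize $Z_h$.

\begin{assumption}[Shared scores and values]\label{a:shared}
Each $\phi_h$ has the form \eqref{eq:head} with $|v_h|\le1$, and $1/\kappa\le Z_h(x)\le1$ for $P$-almost every $x$.
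\end{assumption}

Scores in an interval of length $\beta$ give $\kappa\le e^\beta$. Much larger scores are also allowed. For example, if all sequences start with the same token and every head gives this position attention weight at least $\delta$, then $\kappa\le L/\delta$.

In the second model, the representation consists of the attention weights themselves, and $\alpha_i$ is the value table of client $i$.

\begin{assumption}[Shared scores, personal values]\label{a:personal}
There are $H$ heads, $k=HV$, and
\[
\phi_{h,b}(x)=\frac{\#_b(x)\,e^{s_h(q,b)}}{\sum_t e^{s_h(q,x_t)}},\qquad h\in[H],\ b\in[V].
\]
\end{assumption}

Here the scores are unrestricted, while Assumption~\ref{a:div} asks for diversity in $HV$ dimensions. In both models the coordinates of $\phi$ may be linearly dependent, so a principal angle is not a suitable loss. We use the following one.

\begin{definition}[Representation error]
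For $\psi:\cX\to\R^k$ and a coordinate $h$ of $\phi$, let
\[
\err_h(\psi)=\min_{u\in\R^k}\E_x\big(\phi_h(x)-u^\top\psi(x)\big)^2 .
\]
\end{definition}

\section{Estimator and Error Upper Bounds}\label{sec:upper}

\subsection{The Estimator}

For tokens $a,b$, define the count feature
\begin{equation}\label{eq:chi}
\chi_{ab}(x)=\one\{q=a\}\,\#_b(x)/|x| .
\end{equation}
These $p=V^2$ features are nonnegative and sum to one.

\subsubsection{Limitations of a Single Spectral Step}

A spectral estimator applied to $\chi$ finds only the best approximations of the heads that are linear in the counts. Monomials of degree $j$ in $\chi$ approximate better, but there are about $p^j$ of them, and $j$ must grow with $\kappa$ and with the target accuracy.

\subsubsection{A Warm-up: Exact Expectations}

Let $\nu_h(x)=|x|^{-1}\sum_te^{s_h(q,x_t)}v_h(x_t)$. Both $\nu_h$ and $1-Z_h$ are linear in $\chi$, and
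\begin{equation}\label{eq:fixed}
\phi_h=(1-Z_h)\phi_h+\nu_h .
\end{equation}
Given features $\psi$ and an approximation $u^\top\psi$ of $\phi_h$, consider $f_h=(1-Z_h)u^\top\psi+\nu_h$. It is linear in $\chi\otimes(1,\psi)$, and
\[
|\phi_h-f_h|=(1-Z_h)\,|\phi_h-u^\top\psi|\le(1-1/\kappa)\,|\phi_h-u^\top\psi| .
\]
Let $g$ be an $L^2(P)$-orthonormal basis for the span of $\chi\otimes(1,\psi)$, and let $K=\E_x[g\phi^\top]$ have columns $K_h$. The projection $K_h^\top g$ of $\phi_h$ is at least as accurate as $f_h$. Moreover, $\E[y_{ij}g(x_{ij})]=K\alpha_i$, so
\[
\frac1M\sum_i\E\big[y_{i1}y_{i2}\,g(x_{i1})g(x_{i2})^\top\big]=KDK^\top .
\]
Since $D$ is invertible, this matrix has the same range as $K$. Its top $k$ eigenvectors therefore give $k$ new features whose span contains all the projections. Repeating the construction reduces the error of every head geometrically.

\subsubsection{The Stacked Spectral Estimator}

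With finite samples, we must estimate the basis $g$ and control its size on rare inputs. The estimator takes as input $k$, $\kappa$, a map $\chi:\cX\to\R^p$ and a coefficient bound $W\ge1$. For a sufficiently large absolute constant $C_0$, set
\begin{gather*}
d=(k+1)p,\qquad \ell=\log(18d^2W^2N^2),\qquad \mu=\frac1{9k^2W^2N},\qquad T=\lceil2\kappa\log N\rceil,\\
M_0=\Big\lfloor\frac M{3T}\Big\rfloor,\qquad m=nM_0,\qquad R=\min\Big\{n\sqrt{M_0d},\ \frac m{C_0\kappa\ell^3}\Big\}.
\end{gather*}
If $R<1$, return $\widehat\psi=0$. Otherwise, draw $3T$ disjoint groups of $M_0$ clients uniformly at random and put $\psi_0=0\in\R^k$. For $r=0,\dots,T-1$, build one layer from three unused groups.

\begin{enumerate}
\item \emph{Lift.} Let $\Phi(x)=\chi(x)\otimes(1,\psi_r(x))\in\R^d$.
\item \emph{Down-weight.} For $\Gamma\succ0$, define
\[
w_\Gamma(x)=\max\Big\{1,\frac{\Phi(x)^\top\Gamma^{-1}\Phi(x)}R\Big\}^{-(1-1/\ell)},\qquad
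\widehat\cT(\Gamma)=\mu I+\frac1m\sum w_\Gamma\Phi\Phi^\top ,
\]
where the sum is over the inputs of the first group. Apply $\widehat\cT$ to $\mu I$ a total of $\lceil\ell^2\rceil$ times, call the result $\widehat\Gamma$, and let $w=w_{\widehat\Gamma}$.
\item \emph{Whiten.} From the inputs of the second group, form $\widehat\Sigma=\mu I+m^{-1}\sum w\Phi\Phi^\top$. Let $g=\sqrt w\,\widehat\Sigma^{-1/2}\Phi$.
\item \emph{Compress.} Each client $i$ in the third group computes
\[
\overline z_i=\frac2n\sum_{j\le n/2}y_{ij}g(x_{ij}),\qquad \widetilde z_i=\frac2n\sum_{j>n/2}y_{ij}g(x_{ij}).
\]
Let $U\in\R^{d\times k}$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of
\[
\widehat S=\frac1{2M_0}\sum_i\big(\overline z_i\widetilde z_i^\top+\widetilde z_i\overline z_i^\top\big),
\]
and set $\psi_{r+1}=U^\top g$.
\end{enumerate}
The output is $\widehat\psi=\psi_T$. Each layer is described by three matrices with at most $d^2$ entries. Both training and evaluation take time polynomial in $N,d,L,\kappa$ and $\log W$.

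\subsection{Error Upper Bounds}

Our guarantees are expressed through the quantity
\begin{equation}\label{eq:rate}
\varepsilon_\star=\ell^4\,\frac{\kappa^3d+\kappa^{3/2}\sqrt{Md}}{N\lambda}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:data}, \ref{a:div} and~\ref{a:shared} hold, and let $M\ge C\kappa\ell^2/\lambda$. With the features \eqref{eq:chi} and $W=LV$, the estimator satisfies
\[
\max_{h\in[k]}\E\,\err_h(\widehat\psi)\le C\varepsilon_\star .
\]
In particular, $\widetilde O\big(\kappa^3kV^2/(\lambda\varepsilon)^2\big)$ clients with two samples each suffice for error $\varepsilon\in(0,1)$.
\end{theorem}

The sequence length enters the bound only through $\kappa$ and logarithms. If a few clients hold many samples, the condition on $M$ can be met by splitting each of them into several clients.

\begin{theorem}[Arbitrary scores]\label{thm:any}
Let Assumptions~\ref{a:data}, \ref{a:div} and~\ref{a:personal} hold. There is an explicit map $\chi$ with $p=V^3(L+1)^2$ such that the following holds with $\kappa=34L^2$ and $W=2V\sqrt p$. If $M\ge C\kappa\ell^2/\lambda$, the estimator satisfies
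\[
\sum_{h,b}\E\,\err_{h,b}(\widehat\psi)\le CHV\varepsilon_\star .
\]
Thus total error $\varepsilon$ is attained from two samples per client, with time and number of clients polynomial in $H,V,L,1/\lambda$ and $1/\varepsilon$. The same holds for hard attention, obtained by multiplying the scores by a factor tending to infinity.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We first show that both terms in \eqref{eq:rate} are needed, regardless of computation.

\begin{theorem}\label{thm:minimax}
Let $L\ge2$, $\kappa\ge3$, $V^2\ge72k$, $M\ge k$ and $\lambda\le1/(2k)$. For every estimator $\widehat\psi:\cX\to\R^k$, some instance satisfying Assumptions~\ref{a:data}, \ref{a:div} and~\ref{a:shared} has
\[
\E\,\err_1(\widehat\psi)\ge c\min\Big\{1,\ \frac{V^2+\sqrt{MV^2}}{N\lambda}\Big\}.
\]
With one sample per client, the minimax error is at least $1/8$ for every $M\ge k$.
\end{theorem}

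The second term is the many-client penalty of \citet{niu}. It appears here without being squared, although our loss is a squared one, because a head may have small norm.

Next we consider a single task, or equivalently identical clients, with responses in $\{\pm1\}$ and regression function $f$. A statistical query algorithm \citep{kearns} adaptively submits functions with values in $[-1,1]$ and receives their expectations up to an adversarial error $\tau\le1$. We allow each function to depend on two independent samples, as the averages in our estimator do.

\begin{theorem}\label{thm:sq}
In each case below, there is a family of tasks with $|f|\equiv\gamma$ and the following property. Any algorithm that makes at most $J\ge1$ queries, and on every task returns $\widehat f$ with $\E_x(\widehat f-f)^2\le\gamma^2/2$ with probability at least $1/2$, satisfies the stated bound.
\begin{enumerate}
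\item[(a)] Let $k\ge2$, $L=k-1$, $V\ge4L$ and $\gamma=2^{-10k}$. The tokens are independent and uniform, and $f=\alpha^\top\phi$, where $\|\alpha\|_1\le1$ and Assumption~\ref{a:shared} holds with $\kappa=k$. Then
\[
J/\tau^2\ge\tfrac1{50}\big(V/(4L)\big)^L .
\]
\item[(b)] Let $1\le j_0\le d_0$, $L=2^{j_0}$ and $\gamma=\tanh(1)^{j_0}$. The tokens are vectors in $\R^{L(d_0+1)}$, and $f$ is one head with linear scores, linear values and a constant normalizer. Then $J/\tau^2\ge\frac1{50}\binom{d_0}{j_0}$.
\end{enumerate}
\end{theorem}

Taking $k=\lceil\log V\rceil$ in part (a) gives complexity $V^{\Omega(\log V)}$ at accuracy $V^{-O(1)}$. By Corollary~\ref{cor:new} below, the same task is learned in polynomial time once diverse clients share its layer. In part (b) there is one head, so diversity is automatic. Taking $j_0=\lceil\log d_0\rceil$ shows that polynomial dependence on the token dimension is impossible for these algorithms. This is also an obstacle to learning a second softmax layer, whose tokens are vectors.

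\section{Applications}\label{sec:app}

\subsection{Transfer to a New Client}

A new client has a parameter $\alpha$ with $\|\alpha\|\le1$ and $n_0$ samples as in Assumption~\ref{a:data}. It runs least squares on the features $\widehat\psi$ and truncates the fitted function to $[-1,1]$, obtaining $\widehat f$.

\begin{corollary}\label{cor:new}
Under the conditions of Theorem~\ref{thm:main} or~\ref{thm:any},
\[
\E\,\E_x\big(\widehat f-\alpha^\top\phi\big)^2\le Ck\Big(\frac{\log(en_0)}{n_0}+\varepsilon_\star\Big).
\]
\end{corollary}

\begin{proof}
For responses in $[-1,1]$, truncated least squares on a $k$-dimensional space has expected excess risk at most $Ck\log(en_0)/n_0$ plus eight times the squared approximation error \citep[Theorem~11.3]{gyorfi}. By Cauchy--Schwarz, the latter is at most $\|\alpha\|^2\sum_h\err_h(\widehat\psi)$.
\end{proof}

\subsection{Learning One Layer from Its Vector Output}

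A standard attention layer multiplies its concatenated heads by an output matrix $O\in\R^{k'\times k}$.

\begin{corollary}\label{cor:vector}
Let $\phi$ satisfy Assumption~\ref{a:shared}. Suppose the rows of the unknown matrix $O$ have norm at most one and $O^\top O\succeq k'\lambda I_k$. From independent examples $(x,Y)$ with $x\sim P$, $Y\in[-1,1]^{k'}$ and $\E[Y\mid x]=O\phi(x)$, one can compute $\widehat f$ with $\E\,\E_x\|\widehat f-O\phi\|^2\le\varepsilon$ in time polynomial in $k',V,L,\kappa,1/\lambda$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Group the examples into pairs and keep one coordinate of $Y$ in each pair, using all coordinates equally often. The pairs are clients with $D=O^\top O/k'$. Apply Theorem~\ref{thm:main}, and then apply Corollary~\ref{cor:new} to each coordinate with fresh examples.
\end{proof}

\section{Extensions to General Models}\label{sec:general}

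The estimator relies only on a contractive equation such as \eqref{eq:fixed}. The equation may couple the coordinates of $\phi$, and it may refer to a modified input. Fix known maps $\pi:\cX\to\cX$ and $\chi:\cX\to\R^p$ with $\|\chi\|\le1$.

\begin{assumption}[Contractive representation]\label{a:general}
We have $|\phi_h|\le1$ for all $h$, and for $P$-almost every $x$,
\[
\phi(x)=A(x)\phi(\pi x)+\nu(x).
\]
Each entry of $A(x)\in\R^{k\times k}$ and $\nu(x)\in\R^k$ is an unknown linear function of $\chi(x)$, with coefficient vector of norm at most $W$. For every $f:\cX\to\R^k$,
\begin{equation}\label{eq:contract}
\E_x\|A(x)f(\pi x)\|^2\le(1-1/\kappa)\,\E_x\|f(x)\|^2 .
\end{equation}
\end{assumption}

\paragraph{Gated linear recurrences.}
Let $\phi(x_1,\dots,x_t)=A_{x_t}\phi(x_1,\dots,x_{t-1})+\nu_{x_t}$, with $\|A_b\|\le1$ for every token $b$ and with states in $[-1,1]^k$. This includes state-space layers with token-dependent gates, and all permutation automata. Let the input be a prefix of an arbitrary random string of length $L\ge2$, where the prefix length $t$ is drawn independently with probability proportional to $(1-1/L)^t$. Let $\pi$ delete the last token when $t\ge2$. For $t=1$, put $\pi x=x$, $A(x)=0$ and $\nu(x)=\phi(x)$. Take $\chi$ to be the indicator vector of the pair $(x_t,\one\{t=1\})$. Since length $t$ is $1-1/L$ times as likely as length $t-1$, Assumption~\ref{a:general} holds with $p=2V$, $\kappa=L$ and $W=2\sqrt{pk}$.

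\begin{theorem}\label{thm:general}
Let Assumptions~\ref{a:data}, \ref{a:div} and~\ref{a:general} hold, and let $M\ge C\kappa\ell^2/\lambda$. Run the estimator with $\Phi(x)=\chi(x)\otimes(1,\psi_r(\pi x))$ in Step 1. Then
\[
\frac1k\sum_h\E\,\err_h(\widehat\psi)\le C\varepsilon_\star .
\]
If $A(x)$ is diagonal, this bound holds for each $h$ separately.
\end{theorem}

\section{Proof of the Upper Bounds}\label{sec:pfup}

We first deduce the two attention theorems from Theorem~\ref{thm:general}, taking $\pi$ to be the identity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eq:fixed} with $A=\operatorname{diag}(1-Z_1,\dots,1-Z_k)$. Its entries lie in $[0,1-1/\kappa]$, which gives \eqref{eq:contract}. Since the features sum to one,
\[
1-Z_h=\sum_{a,b}\big(1-e^{s_h(a,b)}\big)\chi_{ab},\qquad \nu_h=\sum_{a,b}e^{s_h(a,b)}v_h(b)\chi_{ab}.
\]
If $\chi_{ab}>0$ with positive probability, then $Z_h\le1$ forces $e^{s_h(a,b)}\le L$. The other coefficients may be set to zero. Hence $W=LV$ is a valid bound.
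\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Fix a head $h$ and an input $x$. Write $\varphi_b=\phi_{h,b}(x)$, and let $I_x$ be the set of tokens in $x$, so that $|I_x|\le L$. For distinct $b,b'\in I_x$, put
\[
\sigma_{bb'}=\frac{\varphi_b}{\varphi_b+\varphi_{b'}}=\frac{\#_b\,e^{s_h(q,b)}}{\#_b\,e^{s_h(q,b)}+\#_{b'}\,e^{s_h(q,b')}}\in[0,1].
\]
Define a symmetric $V\times V$ matrix $\Lambda$ by
\[
u^\top\Lambda u=\sum_{\{b,b'\}\subseteq I_x}(\sigma_{b'b}u_b-\sigma_{bb'}u_{b'})^2+\Big(\sum_{b\in I_x}u_b\Big)^2+\sum_{b\notin I_x}u_b^2 ,
\]
where the first sum is over unordered pairs of distinct tokens. At $u=\varphi$, every linear form in the first and last sums vanishes, and the middle one equals $1$. Therefore $\Lambda\varphi=\one_{I_x}$. We claim that
\begin{equation}\label{eq:cond}
\frac1{17L}I\preceq\Lambda\preceq2L\,I .
\end{equation}
The matrix $\Lambda$ is the identity on the coordinates outside $I_x$, so we may take $u$ supported on $I_x$. Each pair contributes at most $u_b^2+u_{b'}^2$, and the middle term is at most $L\|u\|^2$. This proves the upper bound.

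For the lower bound, let $a$ maximize $\varphi_a$. Set $\zeta=u-(u_a/\varphi_a)\varphi$ and $\bar u=\sum_bu_b$. Then $\zeta_a=0$, and the pair $\{a,b\}$ contributes $\sigma_{ab}^2\zeta_b^2\ge\zeta_b^2/4$. Thus $u^\top\Lambda u\ge\|\zeta\|^2/4+\bar u^2$. Summing the coordinates of $\zeta$ shows that $u=\zeta+(\bar u-\sum_b\zeta_b)\varphi$. Since $\|\varphi\|\le1$, we get $\|u\|\le2\sqrt L\|\zeta\|+|\bar u|$. Cauchy--Schwarz now gives $\|u\|^2\le(16L+1)\,u^\top\Lambda u$, proving \eqref{eq:cond}.

Consequently,
\[
\varphi=\Big(I-\frac\Lambda{2L}\Big)\varphi+\frac{\one_{I_x}}{2L},\qquad \Big\|I-\frac\Lambda{2L}\Big\|\le1-\frac1{34L^2}.
\]
Let $A$ be block diagonal with these $H$ blocks. For $a,b,b'\in[V]$ and $0\le i,j\le L$, define
\[
\chi_{abb'ij}(x)=V^{-1}\one\{q=a,\ \#_b(x)=i,\ \#_{b'}(x)=j\}.
\]
Then $\|\chi\|=1$. Each entry of $A$ and of $\one_{I_x}/(2L)$ is a sum, over pairs $(b,b')$, of functions of $(q,\#_b,\#_{b'})$ bounded by $2$. It is therefore linear in $\chi$ with coefficients at most $2V$ in absolute value. This verifies Assumption~\ref{a:general}. When the scores are scaled to infinity, $\varphi$ and all $\sigma_{bb'}$ converge, and the equation and bounds pass to the limit.
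\end{proof}

We turn to Theorem~\ref{thm:general} and assume for now that $R\ge1$. The next three lemmas, proved in the appendix, analyze one layer. In them, $\Phi$ is a fixed map with $\|\Phi\|^2\le2N$ everywhere, and
\[
\Sigma=\mu I+\E_x[w\Phi\Phi^\top],\qquad K=\E_x[g\phi^\top].
\]

\begin{lemma}[Down-weighting and whitening]\label{lem:w}
With probability at least $1-N^{-4}$ over the first group,
\begin{equation}\label{eq:w}
w\,\Phi^\top\Sigma^{-1}\Phi\le5R\ \text{ everywhere},\qquad P(w<1)\le2d/R .
\end{equation}
Given \eqref{eq:w}, with probability at least $1-N^{-4}$ over the second group,
\begin{equation}\label{eq:g}
\widehat\Sigma\succeq\Sigma/2,\qquad \|g\|^2\le10R\ \text{ everywhere},\qquad \E_x[gg^\top]\preceq2I .
\end{equation}
\end{lemma}

\begin{lemma}[Compression]\label{lem:spec}
Suppose that \eqref{eq:g} holds and that the diversity matrix $D_0$ of the third group satisfies $D_0\succeq\lambda I/2$. With probability at least $1-CN^{-3}$ over the samples of that group,
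\begin{equation}\label{eq:spec}
\max_h\|(I-UU^\top)K_h\|^2\le\eta_0:=C\ell^2\,\frac{d+\sqrt{M_0d}}{m\lambda}.
\end{equation}
\end{lemma}

\begin{lemma}[Error of one layer]\label{lem:reg}
Let $\mathcal G$ be the event that \eqref{eq:w}, \eqref{eq:g} and \eqref{eq:spec} hold. On $\mathcal G$ we have $\|U^\top K_h\|\le2$. For every fixed $\theta\in\R^d$,
\[
\E\Big[\one_{\mathcal G}\,\E_x\big(\phi_h-K_h^\top UU^\top g\big)^2\Big]
\le\Big(1+\frac1{2\kappa}\Big)\Big(\E_x(\phi_h-\theta^\top\Phi)^2+\mu\|\theta\|^2+\frac{2d}R\Big)+\frac{16d}m+4\eta_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Note that $\lambda\le1$, $T\le2\kappa\ell$ and $M_0\ge M/(6T)$. If $R<1$, then $m<C_0\kappa\ell^3$ and so $N\le C\kappa^2\ell^4$. In that case the theorem follows from $\err_h\le1$. Assume $R\ge1$.

\emph{Step 1: The good event.} Each group is a uniform sample of $M_0$ clients without replacement. The matrix Chernoff bound for such samples \citep[Theorem~2.2]{tropp11} gives
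\[
\Pr\big(\lambda_{\min}(D_0)<\lambda/2\big)\le ke^{-M_0\lambda/8}\le N^{-4},
\]
by the condition on $M$. Fix a choice of groups in which all have diversity at least $\lambda/2$. Let $\mathcal G_r$ be the event that $\mathcal G$ holds in each of the first $r$ layers. On $\mathcal G_r$ we have $\|\psi_r\|^2\le10R\le N$ everywhere. The next lift therefore satisfies $\|\Phi\|^2\le2N$, and the lemmas apply conditionally on the earlier layers. Since $T\le N$, the total failure probability is at most $CN^{-2}$.

\emph{Step 2: A good function in the lifted space.} Let
\[
e_r(h)=\min_{\|u\|\le2}\E_x(\phi_h-u^\top\psi_r)^2 ,
\]
and let $F$ be the $k\times k$ matrix whose rows are minimizers. The $h$-th coordinate of $A(x)F\psi_r(\pi x)+\nu(x)$ equals $\theta_h^\top\Phi(x)$ for some $\theta_h$ with $\|\theta_h\|\le(2k+1)W$. In particular, $\mu\|\theta_h\|^2\le1/N$. By Assumption~\ref{a:general},
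\begin{equation}\label{eq:step}
\sum_h\E_x(\phi_h-\theta_h^\top\Phi)^2=\E_x\big\|A(x)(\phi-F\psi_r)(\pi x)\big\|^2\le\Big(1-\frac1\kappa\Big)\sum_he_r(h).
\end{equation}

\emph{Step 3: The recursion.} Put $\bar e_r=k^{-1}\sum_h\E[\one_{\mathcal G_r}e_r(h)]$. Combining Lemma~\ref{lem:reg} with \eqref{eq:step} gives
\[
\bar e_{r+1}\le\Big(1-\frac1{2\kappa}\Big)\bar e_r+C\Big(\frac1N+\frac dR+\frac dm+\eta_0\Big).
\]
The definition of $R$ yields $d/R\le(\sqrt{M_0d}+C_0\kappa\ell^3d)/m$. Since $\bar e_0\le1$ and $T\ge2\kappa\log N$,
\[
\bar e_T\le\frac1N+C\kappa\,\frac{\kappa\ell^3d+\ell^2\sqrt{M_0d}}{nM_0\lambda}\le C\varepsilon_\star ,
\]
where the last step uses $M_0\ge M/(12\kappa\ell)$. Finally, $\err_h(\widehat\psi)\le\min\{1,e_T(h)\}$, so the failure events add at most $CN^{-2}$.

If $A$ is diagonal, apply \eqref{eq:contract} to functions with one nonzero coordinate. Then \eqref{eq:step} and the recursion hold for each $h$ separately.
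\end{proof}

\section{Proof of the Lower Bounds}\label{sec:pflow}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Following \citet{niu}, we randomize the client parameters to obtain the second term.

\emph{Step 1: The instances.} Choose disjoint token sets $\mathcal A,\mathcal B$ of size $\lfloor V/2\rfloor$. Let $x=(b,a)$ be uniform on $\mathcal B\times\mathcal A$, a set of size $p_0\ge V^2/9\ge8k$. Draw $z\in\{\pm1\}^{\mathcal B\times\mathcal A}$ uniformly, and fix $0<\delta\le1/2$. Give the first head value $1$ on $\mathcal B$, value $-1$ on $\mathcal A$, and scores
\[
s_1(a,a)=0,\qquad s_1(a,b)=\log\frac{1+\delta z_x}{1-\delta z_x}.
\]
Then $\phi_1(x)=\delta z_x$, and $Z_1=1/(1-\delta z_x)$ varies by a factor of at most $3$. All other heads have zero scores and values.

The discrete cosine basis provides vectors $\bar\alpha_i$ with first coordinate $\sqrt\lambda$, with $\|\bar\alpha_i\|^2\le2k\lambda\le1$, and with diversity matrix $\lambda I$. Let $\alpha_i=\omega_i\bar\alpha_i$ for independent uniform signs $\omega_i$, and let the responses lie in $\{\pm1\}$.

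\emph{Step 2: Bounding the information.} Let $P_0$ be the law under which the responses are uniform and independent of the inputs, and put $\gamma=\delta\sqrt\lambda$. Given $z$, the likelihood ratio of one client with respect to $P_0$ is $\E_\omega\prod_j(1+\omega\gamma y_jz_{x_j})$. Its second moment under $P_0$ is
\[
\tfrac12\big[(1+\gamma^2)^n+(1-\gamma^2)^n\big]\le\cosh(n\gamma^2).
\]
The KL divergence of all the data from $P_0$ is therefore at most $M\min\{n\gamma^2,n^2\gamma^4\}$. This is at most $p_0/16$ when
\[
\delta^2=\min\Big\{\frac14,\ \frac{p_0+\sqrt{Mp_0}}{32N\lambda}\Big\}.
\]
For $n=1$ the divergence is zero, and we take $\delta=1/2$.

\emph{Step 3: From information to error.} Let $\Pi$ be a fixed orthogonal projection of rank at most $k$ on $\R^{p_0}$. For a standard Gaussian vector $G$,
\[
\E_ze^{\|\Pi z\|^2/4}=\E_G\E_ze^{\langle\Pi G,z\rangle/\sqrt2}\le\E_Ge^{\|\Pi G\|^2/4}\le2^{k/2}.
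\]
Let $\widehat\Pi$ project onto the span of the coordinates of $\widehat\psi$. Under $P_0$ it is independent of $z$. The Donsker--Varadhan inequality thus gives $\E\|\widehat\Pi z\|^2\le p_0/4+2k\le p_0/2$. Hence
\[
\E\,\err_1(\widehat\psi)=\delta^2\big(1-\E\|\widehat\Pi z\|^2/p_0\big)\ge\delta^2/2 .
\]
Some fixed choice of $z$ and of the signs attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
In each case we construct tasks $f=\gamma f_z$, where $z$ is a random secret and $f_z$ takes values in $\{\pm1\}$. We find $\epsilon_0$ such that, for all functions $G$ bounded by one and independent inputs $x,x'$,
\begin{equation}\label{eq:corr}
\E_z\big(\E[G(x)f_z(x)]\big)^2\le\epsilon_0,\qquad \E_z\big(\E[G(x,x')f_z(x)f_z(x')]\big)^2\le\epsilon_0 .
\end{equation}

\emph{Step 1: The instances for (a).} Draw $z\in\{\pm1\}^V$ uniformly, and let $j(x)$ be the number of positions $t$ with $z_{x_t}=-1$. For $h\in[k]$, set
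\[
e^{s_h(a,b)}=\frac hL+\one\{z_b=-1\},\qquad v_h(b)=\frac{h/L}{h/L+\one\{z_b=-1\}} .
\]
Then $\phi_h=h/(h+j)$, and the normalizer varies by a factor of at most $k$. The matrix $(1/(h+j))$, with $1\le h\le k$ and $0\le j\le k-1$, is the Hilbert matrix. The $(i,i')$ entry of its inverse has absolute value \citep{choi}
\[
(i+i'-1)\binom{k+i-1}{k-i'}\binom{k+i'-1}{k-i}\binom{i+i'-2}{i-1}^2\le2k\,2^{8k}.
\]
So there is $\beta\in\R^k$ with $\sum_h\beta_h/(h+j)=(-1)^j$ for all these $j$, and $\|\beta\|_1\le2k^32^{8k}\le1/\gamma$. With $\alpha_h=\gamma\beta_h/h$, we obtain $\alpha^\top\phi=\gamma f_z$, where $f_z(x)=\prod_tz_{x_t}$.

Expand either square in \eqref{eq:corr} and average over $z$. The result is at most the probability that $2r$ independent uniform tokens can be split into equal pairs, where $r=L$ or $r=2L$. This probability is at most $(2r-1)!!\,V^{-r}\le(2r/V)^r$. We may therefore take $\epsilon_0=(4L/V)^L$.

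\emph{Step 2: The instances for (b).} Let $u$ be uniform on $\{\pm1\}^{d_0}$. Index the positions by $t\in\{\pm1\}^{j_0}$ and set $x_t=\mathbf e_t\otimes(1,u)$, where $\mathbf e_t$ is a standard basis vector. Let $z=\{z_1<\dots<z_{j_0}\}$ be a uniform $j_0$-subset of $[d_0]$. Give position $t$ the score $\sum_it_iu_{z_i}$ and the value $\prod_it_i$. Each is given by one linear functional of $x_t$. The sums over $t$ factorize: the normalizer is $(2\cosh1)^{j_0}$, and the output is $\gamma f_z$ with $f_z=\prod_iu_{z_i}$. The functions $f_z(x)$ are orthonormal, and so are the functions $f_z(x)f_z(x')$. Bessel's inequality gives \eqref{eq:corr} with $\epsilon_0=1/\binom{d_0}{j_0}$.

\emph{Step 3: Answering the queries.} Let $P_0$ again be the law with independent uniform responses. Two samples have density $(1+\gamma yf_z(x))(1+\gamma y'f_z(x'))$ with respect to $P_0$. The mean of a fixed query thus differs from its mean under $P_0$ by three terms of the form in \eqref{eq:corr}. This difference has second moment at most $9\epsilon_0$ over $z$.

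Let the oracle return the mean under $P_0$ whenever that is allowed. Fix the randomness of the algorithm, and consider the run in which every answer is the mean under $P_0$. This run does not depend on $z$. The actual run differs from it with probability at most $9J\epsilon_0/\tau^2$. We may clip its output $\widehat f$ to $[-\gamma,\gamma]$. Success then requires $\E_x[(\widehat f/\gamma)f_z]\ge1/4$, which has probability at most $16\epsilon_0$. Therefore $1/2\le25J\epsilon_0/\tau^2$, as claimed.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:concl}

Diverse clients with two samples each can learn a shared softmax attention layer in polynomial time, although a single task on the same layer is hard for statistical query algorithms. The proof shows that a spectral estimator designed for linear representations becomes a learner for nonlinear ones when it is applied repeatedly to products of its own outputs with known features.

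Several questions remain. We do not know whether the dependence on $\kappa$ can be removed when the values are shared, or whether efficient estimators must lose the factor $k$ between Theorems~\ref{thm:main} and~\ref{thm:minimax}. Our analysis assumes a common input law and does not recover the individual score tables. Finally, Theorem~\ref{thm:sq}(b) indicates that several softmax layers will require a stronger form of diversity or a restriction on the inputs.

\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:pfup}}

\subsection{Auxiliary Results}

We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp12} in the following form. Let $X_j$ be independent centered matrices with at most $dN$ rows and columns. Suppose that $\|X_j\|\le\rho$, and that $\|\sum_j\E X_jX_j^\top\|$ and $\|\sum_j\E X_j^\top X_j\|$ are at most $v$. With probability at least $1-N^{-4}$,
\begin{equation}\label{eq:bern}
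\Big\|\sum_jX_j\Big\|\le C\big(\sqrt{v\ell}+\rho\ell\big).
\end{equation}
In particular, let $u_1,\dots,u_m\in\R^d$ be i.i.d.\ with $\|u_j\|^2\le5R$ and $\E u_ju_j^\top\preceq I$. Then $v,\rho\le CR/m$ for the average below. Since $m\ge C_0R\ell^3$, with the same probability,
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_j\big(u_ju_j^\top-\E u_ju_j^\top\big)\Big\|\le\frac1{20\ell}.
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:w}--\ref{lem:reg}}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
For $\Gamma\succeq\mu I$ we have $\Phi^\top\Gamma^{-1}\Phi\le2N/\mu\le e^\ell$. Since $R\ge1$, the definition of $w_\Gamma$ gives
\begin{equation}\label{eq:lev}
R\,\one\{w_\Gamma<1\}\le w_\Gamma\,\Phi^\top\Gamma^{-1}\Phi\le eR .
\end{equation}
Let $\cT(\Gamma)=\mu I+\E_x[w_\Gamma\Phi\Phi^\top]$. Both $\cT$ and $\widehat\cT$ preserve the compact set $\{\mu I\preceq\Gamma\preceq(\mu+2N)I\}$. Equip this set with the Thompson metric
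\[
\varrho(\Gamma,\Gamma')=\min\{t\ge0:\ e^{-t}\Gamma\preceq\Gamma'\preceq e^t\Gamma\},
\]
in which its diameter is at most $\ell+1$. If $\varrho(\Gamma,\Gamma')=t$, then $|\log(w_\Gamma/w_{\Gamma'})|\le(1-1/\ell)t$ everywhere. Both maps are therefore contractions with factor $1-1/\ell$.

Let $\Gamma_\star$ be the fixed point of $\cT$, which does not depend on the sample. By \eqref{eq:lev}, inequality \eqref{eq:cov} applies to $u=\sqrt{w_{\Gamma_\star}}\,\Gamma_\star^{-1/2}\Phi$. It gives $\varrho(\widehat\cT\Gamma_\star,\Gamma_\star)\le1/(10\ell)$. Hence, for every $\Gamma$ in the set,
\[
\varrho(\widehat\cT\Gamma,\Gamma_\star)\le(1-1/\ell)\,\varrho(\Gamma,\Gamma_\star)+1/(10\ell).
\]
Iterating and using $\ell\ge4$, we get $\varrho(\widehat\Gamma,\Gamma_\star)\le(\ell+1)e^{-\ell}+0.1\le0.2$. Since $\Sigma=\cT\widehat\Gamma$, also $\varrho(\Sigma,\Gamma_\star)\le0.2$. Thus $\varrho(\Sigma,\widehat\Gamma)\le0.4<\log1.5$. Now \eqref{eq:lev} yields
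\[
w\,\Phi^\top\Sigma^{-1}\Phi\le1.5\,eR\le5R,\qquad R\,P(w<1)\le\tr(\widehat\Gamma^{-1}\Sigma)\le1.5\,d .
\]
This proves \eqref{eq:w}. Finally, apply \eqref{eq:cov} to $u=\sqrt w\,\Sigma^{-1/2}\Phi$ on the second group. We obtain $\widehat\Sigma\succeq\Sigma/2$, which implies the other two claims in \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $\xi_{ij}=y_{ij}g(x_{ij})-K\alpha_i$. These vectors are independent and centered, with $\|\xi_{ij}\|\le C\sqrt R$ and $\E\xi_{ij}\xi_{ij}^\top\preceq2I$. Put
\[
S=KD_0K^\top,\qquad a_i=D_0^{-1/2}\alpha_i,\qquad \widetilde\xi_i=\frac2n\sum_{j>n/2}\xi_{ij},\qquad d'=d+\frac Rn\le d+\sqrt{M_0d}.
\]
Define
\[
E_1=\frac1m\sum_{i,j}\xi_{ij}a_i^\top,\qquad E_2=\frac2m\sum_i\sum_{j\le n/2}\xi_{ij}\widetilde\xi_i^\top .
\]
For a unit vector $u$, expanding the products in $\widehat S$ gives
\[
u^\top(\widehat S-S)u=2u^\top E_1D_0^{1/2}K^\top u+u^\top E_2u .
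\]
Since $\|D_0^{1/2}K^\top u\|^2=u^\top Su$, it follows that
\[
|u^\top(\widehat S-S)u|\le\tfrac12u^\top Su+\eta,\qquad \eta=2\|E_1\|^2+\|E_2\| .
\]
The matrix $S$ has rank at most $k$, so the $(k+1)$-th eigenvalue of $\widehat S$ is at most $\eta$. For a unit vector $u$ orthogonal to the columns of $U$, we conclude that
\[
\frac\lambda4(u^\top K_h)^2\le\frac12u^\top Su\le u^\top\widehat Su+\eta\le2\eta .
\]
Thus $\|(I-UU^\top)K_h\|^2\le8\eta/\lambda$, and it remains to bound $\eta$.

We have $\sum_ia_ia_i^\top=M_0I_k$, and hence $\|a_i\|^2\le M_0$. Applying \eqref{eq:bern} to $E_1$ with $v=2d/m$ and $\rho=C\sqrt{RM_0}/m$ gives $\|E_1\|^2\le C\ell^2d'/m$.

For $E_2$, let $\Xi$ be the $d\times M_0$ matrix with columns $\widetilde\xi_i$. Apply \eqref{eq:bern} to each column, to $\Xi$, and to the vectorization of $\Xi$. In all three cases $\rho=C\sqrt R/n$, and the values of $v$ are $4d/n$, $4(M_0+d)/n$ and $4M_0d/n$. With probability at least $1-CN^{-3}$,
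\[
\max_i\|\widetilde\xi_i\|^2\le\frac{C\ell^2d'}n,\qquad
\|\Xi\|^2\le\frac{C\ell^2(M_0+d')}n,\qquad
\|\Xi\|_F^2\le\frac{C\ell^2(M_0d+d')}n .
\]
Conditionally on $\Xi$, the summands of $E_2$ are independent and centered. They satisfy
\[
\rho\le\frac{C\ell\sqrt{Rd'/n}}m\le\frac{C\ell d'}m,\qquad
v\le\frac{4n}{m^2}\max\big\{\|\Xi\|_F^2,\ d\|\Xi\|^2\big\}\le\frac{C\ell^2(M_0d+d'^2)}{m^2}.
\]
Another application of \eqref{eq:bern} gives $\|E_2\|\le C\ell^2(\sqrt{M_0d}+d')/m$. Together with the bound on $E_1$, this proves \eqref{eq:spec}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
On $\mathcal G$, the bounds $\E_x[gg^\top]\preceq2I$ and $|\phi_h|\le1$ give $\|K_h\|\le\sqrt2$. Condition on a first group for which \eqref{eq:w} holds, and define
\[
Q(\vartheta)=\E_x\big(\phi_h-\sqrt w\,\vartheta^\top\Phi\big)^2+\mu\|\vartheta\|^2 .
\]
Its minimizer is $\theta_\star=\Sigma^{-1}\E_x[\sqrt w\,\Phi\phi_h]$, and $Q(\vartheta)=Q(\theta_\star)+\|\Sigma^{1/2}(\vartheta-\theta_\star)\|^2$. We can write
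\[
\phi_h-\sqrt w\,\theta^\top\Phi=\sqrt w\,(\phi_h-\theta^\top\Phi)+(1-\sqrt w)\,\phi_h .
\]
Convexity of the square and \eqref{eq:w} therefore give
\begin{equation}\label{eq:Q}
Q(\theta_\star)\le Q(\theta)\le\E_x(\phi_h-\theta^\top\Phi)^2+\frac{2d}R+\mu\|\theta\|^2 .
\end{equation}

The function $K_h^\top UU^\top g$ equals $\sqrt w\,\widehat\theta^\top\Phi$ with $\widehat\theta=\widehat\Sigma^{-1/2}UU^\top K_h$. Its mean squared error is at most $Q(\widehat\theta)$. Using $K_h=\widehat\Sigma^{-1/2}\Sigma\theta_\star$ and $\Sigma\preceq2\widehat\Sigma$, we have on $\mathcal G$
\begin{align*}
Q(\widehat\theta)-Q(\theta_\star)&\le2\big\|UU^\top K_h-\widehat\Sigma^{1/2}\theta_\star\big\|^2\\
&\le4\eta_0+4\big\|\widehat\Sigma^{-1/2}(\Sigma-\widehat\Sigma)\theta_\star\big\|^2
\le4\eta_0+8\big\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\theta_\star\big\|^2 .
\end{align*}
Set $u=\sqrt w\,\Sigma^{-1/2}\Phi$ and $f_\star=\sqrt w\,\theta_\star^\top\Phi$. The vector in the last norm is the centered average of $m$ independent copies of $uf_\star$. We have $f_\star^2\le2+2(\phi_h-f_\star)^2$, $\E_x\|u\|^2\le d$ and $\|u\|^2\le5R$. Its expected squared norm is therefore at most
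\[
\frac1m\E_x\big[\|u\|^2f_\star^2\big]\le\frac{2d+10R\,Q(\theta_\star)}m .
\]
It follows that
\[
\E\big[\one_{\mathcal G}\,Q(\widehat\theta)\big]\le\Big(1+\frac{80R}m\Big)Q(\theta_\star)+\frac{16d}m+4\eta_0 .
\]
The choice of $R$ ensures $80R/m\le1/(2\kappa)$. Substituting \eqref{eq:Q} and averaging over the first group completes the proof.
\end{proof}

\end{document}
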